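# Sharp Roll-Off Limits for Linear-Like Complementary Attitude Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the steepest noise roll-off (relative degree) of a linear-like complementary filter, that is, a constant-coefficient linear system connected to $k$ cross products by the angular velocity. The direct and passive filters of Benziane et al. use one product per measured vector and have roll-off at most one and two, whatever their order. First, we show that the two forms can share a product. This gives roll-off $3k$ for one vector, with global convergence for every bounded angular velocity. Thereafter, we prove that $3k$ is optimal for scalar gains, whatever the number of states and the interconnection. A larger roll-off forces instability at a steady spin of explicitly bounded speed. Any roll-off above $2k$ already forces the decay rate to be $O(\Omega^{-2})$ at spin rate $\Omega$, and this is also sharp. For matrix gains the bound is $4k-1$, attained for steady spins about one known axis. The value $3k$ per vector remains attainable and optimal with smooth gyro-bias estimation, when non-collinear vectors pass through identical scalar-gain filters.

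## I. Introduction

Attitude is usually estimated by fusing rate gyros with vectors measured in the body frame. On small vehicles these vectors are corrupted by vibration, so the attenuation of high frequencies is a main design objective. Complementary filters are popular for this task because they need little computation. Their direct and passive forms on $SO(3)$ were studied in [2]. In [3], global stability was obtained by filtering the vectors first and determining the attitude afterwards.

Benziane, El Hadri, Seba, Benallegue and Chitour [1] combined these ideas. Apart from bias adaptation, their filters are linear and time-invariant except for one cross product by the angular velocity per vector. It acts on the raw measurement in the direct form, and on the estimate in the passive form. Both forms converge globally with compensators of any order. However, as shown in Section II-C, their roll-off never exceeds 20 and 40 dB per decade, respectively.

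Later work gives other high-order designs. Zlotnik and Forbes [4] proved local stability on Lie groups for strictly positive real compensators with feedthrough. For velocity-aided estimation, Benallegue et al. [5] attach a cross product to every filter state. In the present setting that device gives roll-off $n$ with $n$ products. One can also filter in a frame obtained by integrating the gyros [6], which requires a rotation state and leaves the linear-like class. We know of no earlier bound on what the whole class can achieve.

The first contribution of this paper is a filter with roll-off $3k$ from $k$ products. With the single product of [1], it gives 60 dB per decade. The second and main contribution is the matching impossibility result for every architecture with scalar gains, together with the exact loss of convergence speed above $2k$. The last contribution extends the analysis to matrix gains and to bias estimation.

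The closest results in method come from numerical integration: Dahlquist's order barrier [7], and the Daniel–Moore barrier proved in [8] and developed in [9]. The idea of limiting an order through stability and the argument principle is taken from that work. The version needed here is proved in the Appendix.

## II. Preliminaries

### A. Mathematical background and notations

Let $S(x)y=x\times y$ and $j^2=-1$. Fix a unit vector $a\in\mathbb R^3$ and a nonzero $e\in\mathbb C^3$ with $-S(a)e=je$. The real and imaginary parts of $e$ span $a^\perp$. For a Hurwitz polynomial or matrix with roots or eigenvalues $\lambda_l$, counted with multiplicity, set

$$L=\max_l|\operatorname{Im}\lambda_l|+\frac2\pi\sum_l|\operatorname{Re}\lambda_l|. \tag{1}$$

The Appendix contains the proof of the next lemma.

**Lemma 1.** *Let $P(s,\Omega)$ be a complex polynomial, monic of degree $N\ge1$ in $s$ and of degree at most $\kappa$ in $\Omega$. Suppose that $P(\cdot,0)$ is Hurwitz, with $L$ given by (1), and that $P(s,\Omega)\ne0$ for $\operatorname{Re}s>0$ and $\Omega\in[-L,L]$. Then the degrees $d_\pm=\deg P(\pm j\Omega,\Omega)$ satisfy*

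$$d_+\ge N-2\kappa,\qquad \max(d_+,d_-)\ge N-\kappa .$$

**Note 1.** We use the following form of Barbalat's lemma. If $f\to0$ and $\dot f=f_1+f_2$, with $f_1$ uniformly continuous and $f_2\to0$, then $f_1\to0$. To see this, average $\dot f$ over $[t,t+\delta]$, let $t\to\infty$, and then let $\delta\to0$.

### B. Attitude kinematics and assumptions

Let $R$ be the attitude, $\omega$ the angular velocity and $r_1,\dots,r_m$ constant inertial vectors. The measurements $b_i=R^Tr_i$ and $\omega_m$ satisfy

$$\dot b_i=-S(\omega)b_i,\qquad \omega_m=\omega+\eta . \tag{2}$$

The bias $\eta$ is taken as known, so that $\omega$ is available, except in Sections III-B and IV-C. There we use the two assumptions of [1].

**Assumption 1.** The vectors $r_1$ and $r_2$ are not collinear.

**Assumption 2.** The bias is constant, and $\omega$ is measurable and bounded.

### C. Linear-like filters and their roll-off

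Stack the measurements into $b\in\mathbb R^{3m}$ and the estimates into $\hat b$. A *linear-like filter with $k\ge1$ products* is a system

$$\begin{cases}\dot x=Ax+Bb+Eu,\\ y=Mx+Gb+Ku,\\ \hat b=Cx+Db+Fu,\end{cases}\qquad u_l=-S(\omega)y_l,\quad l=1,\dots,k, \tag{3}$$

with constant real matrices and any number of states. The matrix $K$ is strictly block lower triangular, so products may be nested but form no algebraic loop. A product may be reused freely, and different vectors may be coupled. The filter has *scalar gains* if each matrix $X$ in (3) has the form $X^0\otimes I_3$.

During a *steady spin* $\omega=\Omega a$, the filter is time-invariant. Denote its state matrix by $A_\Omega$ and its transfer matrix from $b$ to $\hat b$ by $H(s,\Omega)$. Its state-space matrices are polynomial in $\Omega$. We use three definitions.

- The filter is *complementary* if $A$ is Hurwitz and, for all sufficiently small $|\Omega|$, $\hat b-b\to0$ along every solution of (2).
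- Its *decay rate* is $\alpha(\Omega)=-\max\{\operatorname{Re}\lambda:\lambda\text{ an eigenvalue of }A_\Omega\}$. It is *spin-stable* if $\alpha(\Omega)>0$ for all real $\Omega$.
- The estimate $\hat b_i$ has *roll-off $n_i$* if its three rows of $H$ are $O(s^{-n_i})$ as $s\to\infty$, for each $\Omega$. This means at least $20n_i$ dB per decade.

Equivalently, roll-off $n_i$ means that a smooth perturbation of $b$, switched on at $t=0$, changes $\hat b_i$ by $O(t^{n_i})$ as $t\to0^+$. For filters with bias estimation we apply this definition to the linearization. It holds whenever every path from $b$ to $\hat b_i$ passes through $n_i$ integrators.

With known bias, both filters of [1] have the form (3) with $k=m$. The direct filter with compensator $\mathcal C(s)$ responds in the direction $e$ with gain $(j\Omega+\mathcal C)/(s+\mathcal C)$, so its roll-off is only one. The first-order passive filter also has roll-off only one. At higher orders, the passive compensator is $B_p^TP_p(sI-A_p)^{-1}B_p$ with $P_p>0$. Then $H\sim B_p^TP_pB_p/s^2$, so the roll-off is only two.

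The first problem is to obtain more roll-off from each product. The second is to show that no further gain is possible.

## III. Design of Passive-Direct Filters with Gyro-Bias Estimation

### A. Filters with a shared product

The direct form takes the cross product of its input, and the passive form takes that of its output. A direct filter placed after a passive one therefore needs no new product. With gains $\gamma_1,\gamma_2,\gamma_3>0$, define a *full stage*, with input $v^-$ and output $v$, by

$$\begin{cases}\dot w=-\gamma_1w+\gamma_2(v^--y),\\ \dot y=-S(\omega)y+w,\\ \dot v=-S(\omega)y+\gamma_3(y-v).\end{cases} \tag{4}$$

In a *reduced stage*, the first line is replaced by $w=\gamma_1(v^--y)$. Connect $k$ stages in series, with first input $b_i$ and last output $\hat b_i$. The result has scalar gains and $k$ products.

In each stage set $\tilde y=b_i-y$, $g=y-v$ and $\tilde v^-=b_i-v^-$. The errors of a full stage obey

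$$\dot{\tilde y}=-S(\omega)\tilde y-w,\qquad \dot w=-\gamma_1w+\gamma_2(\tilde y-\tilde v^-),\qquad \dot g=-\gamma_3g+w, \tag{5}$$

and its output error is $b_i-v=\tilde y+g$.

**Proposition 1.** *There is $c>0$, depending only on the gains, such that the following hold from every initial state.*

*(1) A chain of $k$ full stages has roll-off $3k$. If $\omega$ is measurable and $|\omega(t)|\le\Omega$, all errors are $O(\exp(-ct/(1+\Omega^2)))$.*

*(2) A chain of $k$ reduced stages has roll-off $2k$. For every locally integrable $\omega$, all errors are $O(\exp(-ct))$.*

*Proof.* Every path through a full stage meets three integrators, and every path through a reduced stage meets two. This gives the roll-offs.

Consider (5) with $\tilde v^-=0$. The function $W=\gamma_2|\tilde y|^2+|w|^2$ satisfies $\dot W=-2\gamma_1|w|^2$. Moreover,

$$\frac{d}{dt}(\tilde y^Tw)=\gamma_2|\tilde y|^2-|w|^2-w^T(S(\omega)+\gamma_1I)\tilde y\ \ge\ \frac{\gamma_2}2|\tilde y|^2-\Big(1+\frac{\Omega^2+\gamma_1^2}{2\gamma_2}\Big)|w|^2 .$$

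Take $V_1=W-\epsilon\,\tilde y^Tw$ with $\epsilon=\epsilon_0/(1+\Omega^2)$. For a small $\epsilon_0$ depending only on the gains, $W/2\le V_1\le2W$ and

$$\dot V_1\le-\epsilon W/2\le-\epsilon V_1/4.$$

The complete error system is block triangular with constant couplings. Its diagonal blocks are this system and $\dot g=-\gamma_3g$. Variation of constants gives item (1).

For reduced stages, the diagonal blocks are $\dot{\tilde y}=-(S(\omega)+\gamma_1I)\tilde y$ and $\dot g=-\gamma_3g$. They contract at rates $\gamma_1$ and $\gamma_3$ for every $\omega$, which gives item (2). ∎

In particular, both chains are complementary and spin-stable about every axis.

### B. Gyro-bias estimation

Process each vector by a copy of the same chain of $k$ full stages. Let $y_i,w_i$ be the states $y,w$ in the first stage of chain $i$. With $\Gamma=\Gamma^T>0$, take the adaptation law of [1] and follow it by a low-pass filter:

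$$\dot{\hat\eta}=-\Gamma\sum_{i=1}^mS(b_i)y_i,\qquad \bar\eta=\Big(\frac{\gamma_3}{s+\gamma_3}\Big)^{3k-2}\hat\eta . \tag{6}$$

Replace $\omega$ by $\omega_m-\hat\eta$ in the equation for $\dot y_i$, and by $\omega_m-\bar\eta$ everywhere else. Each chain still needs only $k$ products involving the gyro signal. Adaptation adds two that do not involve it, namely $S(b_i)y_i$ and $S(\hat\eta-\bar\eta)y_i$.

**Proposition 2.** *Under Assumptions 1 and 2, every estimate of this filter has roll-off $3k$. The zero-error solution is stable, and $b_i-\hat b_i$, $\eta-\hat\eta$ and $\eta-\bar\eta$ tend to zero from every initial state.*

*Proof.* Paths from $b$ to $\hat\eta$, $y_i$ and $\bar\eta$ meet at least $1$, $2$ and $3k-1$ integrators, respectively. By induction, paths to the output of stage $l$ meet at least $3l$.

For the first stage we follow the Lyapunov argument of [1]. With $\tilde\eta=\eta-\hat\eta$,

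$$\dot{\tilde y}_i=-S(\omega+\tilde\eta)\tilde y_i-S(b_i)\tilde\eta-w_i,\qquad \dot w_i=-\gamma_1w_i+\gamma_2\tilde y_i,\qquad \dot{\tilde\eta}=-\Gamma\sum_iS(b_i)\tilde y_i .$$

The function

$$V_2=\sum_i\big(|\tilde y_i|^2+|w_i|^2/\gamma_2\big)+\tilde\eta^T\Gamma^{-1}\tilde\eta$$

has derivative $-2(\gamma_1/\gamma_2)\sum_i|w_i|^2$. Hence this subsystem is stable, its states and their derivatives are bounded, and $w_i\in L^2$. It follows that $w_i\to0$.

Note 1, applied to $w_i$ and then to $\tilde y_i$, gives $\tilde y_i\to0$ and $S(b_i)\tilde\eta\to0$. By Assumption 1, $\sum_iS(b_i)^TS(b_i)$ is orthogonally similar to a fixed positive definite matrix. Thus $\tilde\eta\to0$, and $\bar\eta\to\eta$.

The first-stage equation for $g$ has the additional input $S(\hat\eta-\bar\eta)y_i$. The later stages obey (5) with the bounded signal $\omega_m-\bar\eta$ in place of $\omega$, and with the additional input $S(\eta-\bar\eta)b_i$. By the proof of Proposition 1, these are uniformly exponentially stable linear systems. Their inputs tend to zero, and stay small when the initial errors are small. ∎

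## IV. Limits on the Roll-Off of Linear-Like Filters

In Sections IV-A and IV-B, $n=n_1+\dots+n_m$ is the total roll-off and $k$ is the total number of products.

### A. Scalar gains

Consider a complementary filter with scalar gains, and let $A^0$ have size $N$. During a steady spin, signals of the form $\xi\otimes e$ form an invariant subspace. On it, each product is multiplication by $z=j\Omega$. Let $h(s,z)$ be the resulting $m\times m$ transfer matrix, and define

$$p(s,z)=\det\begin{bmatrix}sI-A^0&-zE^0\\-M^0&I-zK^0\end{bmatrix},\qquad q(s,z)=\det\begin{bmatrix}sI-A^0&-zE^0&-B^0\\-M^0&I-zK^0&-G^0\\C^0&zF^0&D^0\end{bmatrix}. \tag{7}$$

Since $\det(I-zK^0)=1$, the polynomial $p$ is the characteristic polynomial of the restricted system. It is real and monic of degree $N$ in $s$, and the roots of $p(\cdot,j\Omega)$ are eigenvalues of $A_\Omega$. Schur's formula gives $q=p\det h$. We now use three facts.

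- The variable $z$ occurs in only $k$ columns, so $p$ and $q$ have degree at most $k$ in $z$.
- Row $i$ of $h$ is $O(s^{-n_i})$ for infinitely many $z$, so $q$ has degree at most $N-n$ in $s$.
- The signals $\exp(j\Omega t)\,\xi\otimes e$ solve (2). Hence $h(j\Omega,j\Omega)=I_m$ for small $\Omega$, and $q(z,z)=p(z,z)$ identically.

Together they yield

$$\deg p(z,z)\le N-n+k . \tag{8}$$

**Theorem 1.** *Consider a complementary filter (3) with scalar gains, and compute $L$ from $A^0$ by (1).*

*(1) If $n>3k$, then $A_\Omega$ has an eigenvalue with positive real part for some $0<|\Omega|\le L$.*

*(2) If $n>2k$ and the filter is spin-stable, then $\alpha(\Omega)=O(\Omega^{-2})$ as $|\Omega|\to\infty$.*

*(3) For every $k\ge m$, both thresholds and the exponent $-2$ are sharp.*

*Proof.* (1) Otherwise Lemma 1 applies to $P(s,\Omega)=p(s,j\Omega)$ with $\kappa=k$. It gives $\deg p(z,z)\ge N-2k$. Comparison with (8) yields $n\le3k$, a contradiction.

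(2) We first find a root that approaches the line $s=z$. For large real $s$, factor

$$\frac{p(s,z)}{p(s,0)}=\prod_{l=1}^k\big(1-c_l(s)z\big),$$

where some of the complex numbers $c_l(s)$ may vanish. By (8), the left side is $O(s^{-k-1})$ at $z=s$. Its smallest factor is therefore $O(s^{-1-1/k})$ there. So $p(s,\cdot)$ has a root $z=1/c_l(s)=s+O(s^{-1/k})$.

Now consider the $N$ roots $\zeta$ of $p(z+\zeta,z)=0$. They have convergent Puiseux expansions at $z=\infty$, so each either tends to zero or stays bounded away from zero. By the previous paragraph, at least one tends to zero.

Let $\sigma(z)$ be the sum of those that tend to zero. For large $|z|$ it is the sum of the roots in a fixed small disc centered at zero, with no roots on its boundary. Hence $\sigma$ is single-valued and holomorphic, and it is real for real $z$. As it vanishes at infinity,

$$\sigma(z)=\sigma_1/z+O(z^{-2}),\qquad\sigma_1\in\mathbb R .$$

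At $z=j\Omega$, each $j\Omega+\zeta$ is an eigenvalue of $A_\Omega$, so $\operatorname{Re}\zeta\le-\alpha(\Omega)<0$. Consequently

$$\alpha(\Omega)\le-\operatorname{Re}\sigma(j\Omega)=O(\Omega^{-2}).$$

(3) Distribute $k$ stages among the $m$ vectors and apply Proposition 1. Full stages give $n=3k$ with $\alpha(\Omega)\ge c/(1+\Omega^2)$. Reduced stages give $n=2k$ with $\alpha(\Omega)\ge c$. ∎

**Remark 1.** For one vector and scalar gains, the least number of products in a spin-stable complementary filter with roll-off $n\ge1$ is exactly $\lceil n/3\rceil$. If the decay rate must stay bounded away from zero at all spins, it is exactly $\lceil n/2\rceil$.

### B. Matrix gains

Now let the matrices in (3) be arbitrary. Let $N$ be the size of $A$, and set $P(s,\Omega)=\det(sI-A_\Omega)$. The determinants (7) can be formed with $-\Omega I_k\otimes S(a)$ in place of $z$, for any equally sized selections of inputs and outputs. The matrix $I_k\otimes S(a)$ has rank $2k$, and $\deg_\Omega\det(X+\Omega Y)\le\operatorname{rank}Y$. Therefore $P$, and $P$ times any minor of $H$, are polynomials of degree at most $2k$ in $\Omega$.

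**Theorem 2.** *Consider any complementary filter (3), and compute $L$ from $A$ by (1). If $n\ge4k$, then $A_\Omega$ has an eigenvalue with positive real part for some $0<|\Omega|\le L$.*

*Proof.* Suppose not. Since $P$ is real, $d_+=d_-$, and Lemma 1 with $\kappa=2k$ gives $d_+\ge N-2k$.

Put $U=I_m\otimes e$. For a set $J$ of $m$ row indices, a subscript $J$ on a matrix selects those rows. Let $n_J$ be the sum of their roll-offs. By the Cauchy–Binet formula, $Z_J=P\det(H_JU)$ is a polynomial of degree at most $2k$ in $\Omega$. Its degree in $s$ is at most $N-n_J$. Complementarity gives $H(j\Omega,\Omega)U=U$ for small $\Omega$, so

$$Z_J(j\Omega,\Omega)=P(j\Omega,\Omega)\det U_J . \tag{9}$$

Some $\det U_J$ is nonzero. Any such $J$ contains one row from each vector, so $n_J=n$. Thus $d_+\le N-n+2k$, which forces $n=4k$ and $d_+=N-n+2k$. It remains to exclude this equality case.

Define the real polynomial matrix

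$$T(\Omega)=\lim_{s\to\infty}\operatorname{diag}(s^{n_i}I_3)\,H(s,\Omega).$$

Each minor of $T$ is a coefficient, in $s$, of $P$ times a minor of $H$. It therefore has degree at most $2k$. Likewise, the coefficient of $s^{N-n_J}$ in $Z_J$ is $\det(T_JU)$. Comparing the terms of degree $N-n_J+2k$ in (9) gives

$$\det(T_JU)=\mu\,\Omega^{2k}\det U_J+O(\Omega^{2k-1})\quad\text{for every }J, \tag{10}$$

with $\mu\ne0$ independent of $J$. This includes the sets with $\det U_J=0$, for which (9) vanishes identically.

By (10), $T$ is not constant. Choose a column $\tau(\Omega)$ of degree $\rho\ge1$, with leading coefficient $\tau_\rho\in\mathbb R^{3m}\setminus\{0\}$. Expand any minor of order $m+1$ of $[\tau,\ TU]$ along its first column. By (10), its coefficient of $\Omega^{2k+\rho}$ is $\mu$ times the corresponding minor of $[\tau_\rho,\ U]$.

But $[\tau,\ TU]$ is $T$ times a constant matrix, so its minors have degree at most $2k$. All maximal minors of $[\tau_\rho,\ U]$ must vanish, and $\tau_\rho$ lies in the range of $U$. This is impossible, because no nonzero multiple of $e$ is real. ∎

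**Remark 2.** Take $k=m$, as in [1]. No spin-stable complementary filter (3) gives all vectors roll-off four, even with matrix gains and coupling between vectors. The common roll-off three of (4) is therefore optimal.

### C. Filters with bias estimation

An adaptation loop might conceivably stabilize a filter that is unstable with known bias. We exclude this for identical channels.

Take a complementary one-vector filter with scalar gains and $k$ products, called the *core*. Process each vector by a copy of it. Replace each occurrence of $\omega$ by $\omega_m$ minus a bias estimate. Different occurrences may use different estimates, with the same choices in all copies. The estimates may come from any smooth, finite-dimensional, time-invariant system driven by $\omega_m$, $b$ and all filter states.

We assume that each steady spin admits a *zero-error solution*. Along it, all bias estimates equal $\eta$, $\hat b=b$, and copy $i$ has state $\theta\otimes b_i$ for a common constant real vector $\theta$. The estimator state is constant or has the period of the spin. The filter of Proposition 2 belongs to this class.

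**Theorem 3.** *Under Assumptions 1 and 2, suppose that $\hat b_1$ and $\hat b_2$ have roll-off $3k+1$ in the linearizations about these solutions. Then the zero-error solution is unstable for some steady spin with $0<|\Omega|\le L$, where $L$ is computed from the matrix $A^0$ of the core.*

*Proof.* Choose the attitude so that $b_1,b_2\perp a$, and let $\omega=\Omega a$. Put $\Pi=I_3-aa^T$. There is a constant real matrix $Q=\beta_1\Pi+\beta_2S(a)$ such that $b_2=Qb_1$ at all times. Along the zero-error solution, the signals of copy 1 are orthogonal to $a$, and those of copy 2 are their images under $Q$.

In the linearization, each occurrence of a product becomes $-\Omega S(a)\delta y+S(\delta\eta)y$, where $\delta\eta$ is the variation of the bias estimate used there. For $y\perp a$,

$$\Pi S(\delta\eta)y=(a^T\delta\eta)S(a)y,\qquad\text{hence}\qquad \Pi S(\delta\eta)Qy=QS(\delta\eta)y .$$

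Apply $\Pi$ to the linearized equations of copy 2, and subtract $Q$ times those of copy 1. All bias terms cancel. The differences obey exactly the equations of the core, with input $\Pi\delta b_2-Q\delta b_1$ and output $\Pi\delta\hat b_2-Q\delta\hat b_1$.

Taking $\delta b_1=0$ and $\delta b_2\perp a$ shows that the core has $h(s,j\Omega)=O(s^{-3k-1})$. This is the only roll-off property used in (8). The proof of Theorem 1 therefore gives an unstable root of $p(\cdot,j\Omega)$ for some $0<|\Omega|\le L$.

The corresponding real modes have components in $a^\perp$, so they can be excited through the initial state of copy 2. The periodic linearization then has a Floquet multiplier outside the closed unit disc, which implies instability. ∎

## V. Examples

### A. Scalar gains and one product

The table gives the response $h(s,z)$, with $z=j\Omega$, for known bias. Here $\mathcal C$ is the scalar compensator of the relevant filter in [1].

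| Filter | Response | Largest roll-off |
|---|---|---|
| Direct [1] | $(z+\mathcal C)/(s+\mathcal C)$ | 1 |
| Passive [1] | $\mathcal C/(s-z+\mathcal C)$ | 2 |
| Full stage (4) | $\dfrac{\gamma_2(z+\gamma_3)}{((s-z)(s+\gamma_1)+\gamma_2)(s+\gamma_3)}$ | 3 |

An attempt to reach four fails at ordinary speeds. Suppose that $A^0$ has characteristic polynomial $(s+1)^4$. By Theorem 1, a complementary filter with roll-off four is then unstable at a spin of at most $8/\pi\approx2.55$ rad/s, wherever its product is inserted.

### B. Matrix gains and a known spin axis

We show that Theorem 2 is sharp for $m=1$ and every $k$. Let $a=(0,0,1)^T$, and let subscripts now denote coordinates. The third coordinate of $b$ is constant, and we filter it by $(s+1)^{-4k}$. For the other two, connect $k$ copies of the stage

$$\begin{cases}sy_1=\Omega y_2+\mathcal C_1(v_1^--y_1),\\ sy_2=-\Omega y_1+\mathcal C_2(v_2^--y_2),\\ sv_1=\Omega y_2+\mathcal C_1(y_1-v_1),\qquad v_2=y_2,\end{cases}\qquad \mathcal C_1=\frac1{s+1},\quad \mathcal C_2=\frac1{6(s+1)^3}.$$

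Each stage uses the single product $-S(\omega)(y_1,y_2,0)^T$ and admits a zero-error solution. Suppose its inputs have roll-offs at least $(r,r-1)$. Counting integrators gives $(r+2,r+3)$ for $(y_1,y_2)$ and $(r+4,r+3)$ for $(v_1,v_2)$. Starting from $r=0$, the chain has roll-off $4k-1$.

It remains to check spin-stability. The loop for $v_1$ has polynomial $s^2+s+1$. The loop for $y$ has the monic polynomial $(s+1)^4(\Phi(s)+\Omega^2)$, where $\Phi=(s+\mathcal C_1)(s+\mathcal C_2)$. At $\Omega=0$ it equals

$$(s^2+s+1)\big(s(s+1)^3+1/6\big),$$

which is Hurwitz by Routh's test. Moreover $\Phi(0)>0$, and for real $\nu\ne0$,

$$\frac{\operatorname{Im}\Phi(j\nu)}{\nu}=\operatorname{Re}(\mathcal C_1+\mathcal C_2)+\frac{\operatorname{Im}(\mathcal C_1\mathcal C_2)}{\nu}\ \ge\ \frac{1-\frac16-\frac46}{1+\nu^2}>0 .$$

No root can reach the imaginary axis as $\Omega$ varies. The chain is thus spin-stable and complementary about $a$. For $k\ge2$, it also shows that Theorem 1 needs its scalar-gain hypothesis.

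## VI. Conclusions

The roll-off of a spin-stable linear-like complementary filter is limited by its number of gyro cross products, however many states it has. With scalar gains, each product gives at most 60 dB per decade, or 40 dB per decade if the decay rate must stay bounded away from zero. Both limits are reached by letting the passive and direct forms of [1] share a product.

These results concern the high-frequency slope and do not rank filters by noise variance. One case remains undetermined. For one vector, matrix gains, $k\ge2$ and convergence under every bounded three-dimensional motion, we have shown only that the best roll-off lies between $3k$ and $4k-1$.

## Appendix: Proof of Lemma 1

Along a segment free of its zeros, the argument of a polynomial of degree $d$ has total variation at most $d\pi$, since each root contributes at most $\pi$.

For $\epsilon>0$, the function $P(\epsilon+j\nu,\Omega)$ has no zeros on the square $[-L,L]^2$. It therefore has a continuous argument $\phi(\nu,\Omega)$ there. We compare its changes along the horizontal midline and the two diagonals:

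$$\Theta=\phi(L,0)-\phi(-L,0),\qquad \Theta_\pm=\phi(L,\pm L)-\phi(-L,\mp L).$$

*Midline.* As $\epsilon\to0$, a root $-\rho+j\beta$ of $P(\cdot,0)$ contributes

$$\pi-\arctan\frac{\rho}{L-\beta}-\arctan\frac{\rho}{L+\beta}\ >\ \pi-\frac{2\rho}{L-|\beta|}$$

to $\Theta$. Summing over the roots and using (1) gives $\lim\Theta>(N-1)\pi$.

*Diagonals.* The polynomial $\nu\mapsto P(\epsilon+j\nu,\pm\nu)$ has degree at most $N+\kappa$. As $\epsilon\to0$, it converges to a polynomial of degree $d_\pm$, which is nonzero because $P(0,0)\ne0$. All but $d_\pm$ of its roots tend to infinity, and their contributions on $[-L,L]$ tend to zero. Hence $\limsup\Theta_\pm\le d_\pm\pi$.

*Vertical sides.* The difference $\Theta-\Theta_+$ is a sum of changes of $\phi$ along one half of each vertical side. The difference $\Theta-\Theta_-$ involves the other two halves. On each side, $P$ is a polynomial of degree at most $\kappa$ in $\Omega$, so

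$$|\Theta-\Theta_+|+|\Theta-\Theta_-|\le2\kappa\pi .$$

It follows that $\Theta\le\Theta_++2\kappa\pi$ and $\Theta\le\max(\Theta_+,\Theta_-)+\kappa\pi$. Letting $\epsilon\to0$ gives

$$N-1<d_++2\kappa,\qquad N-1<\max(d_+,d_-)+\kappa .$$

All terms are integers, which proves the lemma. ∎
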